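\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\bP}{\mathbf P}
\newcommand{\bE}{\mathbf E}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\Ka}{\mathcal K^{(n)}_\alpha}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Power Loss of Every Order\\ for Regular Inhomogeneous Poisson Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We test a simple hypothesis on the intensity of a Poisson process against a bounded range of one-sided local alternatives. The score test is known to lose power of order $\eps_n^2$, where $\eps_n=n^{-1/2}$ in the standard examples. We determine how far this order can be improved by a class of tests. Under smoothness and Cram\'er type conditions, every test is matched up to $O(\eps_n^{2k+2})$, at all these alternatives, by a test that combines $k$ likelihood ratios. If the model has nonzero curvature, the tests that threshold a stochastic integral lose exactly the order $\eps_n^4$. If its torsion is also nonzero, the order $\eps_n^{2k+2}$ is sharp for every $k$, and the smallest class of arbitrary tests with loss at most $\eps_n^{2k+2}$ has cardinality of order $\eps_n^{-2k^2}$. An example shows that the last statement can fail without torsion.
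\end{abstract}

\section{Introduction}

Suppose that a Poisson process $X^{(n)}$ is observed on a subset $\mathbb A_n$ of a Euclidean space and that its intensity $S(\vartheta,x)$ is known up to a real parameter. We have to decide between
$$
\mathcal H_0:\ \vartheta=\vartheta_0\qquad\text{and}\qquad\mathcal H_1:\ \vartheta>\vartheta_0 .
$$
Fix $\alpha\in(0,1)$ and $K>0$, and let $\Ka$ be the set of all randomized tests of size $\alpha$. With $\varphi_n^{-2}$ the Fisher information at $\vartheta_0$, the local alternatives are $\vartheta_u=\vartheta_0+\varphi_nu$, $0\le u\le K$. We write $\beta_n(u,\phi)$ for the power of $\phi$ at $\vartheta_u$, $Z_n(u)$ for the likelihood ratio of $\vartheta_u$ to $\vartheta_0$, and $\Delta_n=Z_n'(0)$ for the score statistic.

The test {\sl based on} a statistic is the test of size $\alpha$ that rejects for large values of the statistic, with constant randomization at the threshold. The Neyman--Pearson test $\tilde\phi_{n,u}$ is based on $Z_n(u)$. The score test $\phi_n^*$, also denoted by $\tilde\phi_{n,0}$, is based on $\Delta_n$.

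Using Edgeworth expansions in a small parameter $\eps_n$, Fazli \cite{Fa} found the power loss of the score test under regularity conditions:
\begin{equation}\label{fazli}
\beta_n(u,\tilde\phi_{n,u})-\beta_n(u,\phi_n^*)=\frac{u^3\,\mathfrak n(u-z_\alpha)}8\,J_n+o(\eps_n^2).
\end{equation}
Here $\mathfrak n$ and $z_\alpha$ are the density and the upper $\alpha$-quantile of the standard Gaussian law. With $l=\ln S$, and with all functions taken at $\vartheta_0$,
$$
J_n=\varphi_n^4\int_{\mathbb A_n}\ddot l^{\,2}S\dd x-\Big(\varphi_n^3\int_{\mathbb A_n}\dot l\,\ddot l\,S\dd x\Big)^2=O(\eps_n^2)
$$
is the squared statistical curvature of Efron \cite{Ef}.

How far can \eqref{fazli} be improved? When $J_n$ has order $\eps_n^2$, another choice of a single test gains only a constant factor (Proposition \ref{one}), because no test comes closer to all the Neyman--Pearson tests at once. Higher orders are therefore a matter of classes of tests. We define the {\sl power loss of a class} $\mathcal C\subset\Ka$ by
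$$
R_n(\mathcal C)=\sup_{\phi\in\Ka}\ \inf_{\psi\in\mathcal C}\ \sup_{0\le u\le K}\big(\beta_n(u,\phi)-\beta_n(u,\psi)\big).
$$
This is the power that may be lost by agreeing to use only tests from $\mathcal C$. For $\mathcal C=\{\phi_n^*\}$ it is the supremum of the left side of \eqref{fazli}.

For independent identically distributed observations, Pfanzagl \cite{Pf} and Pfanzagl and Wefelmeyer \cite{PW} constructed classes that are complete up to $o(n^{-1})$. The loss of order $n^{-1}$ was studied further by Kumon and Amari \cite{KA} and by Chibisov \cite{Ch}; see \cite{KTT} for multidimensional and sequential versions. Asymptotic sufficiency of higher order \cite{Su} reduces the data to finitely many statistics, but does not say which functions of them are needed. For Poisson processes, the usual tests are compared at first order in \cite{DKY}. To our knowledge, sharp orders for complete classes beyond $n^{-1}$ have not been obtained in either setting.

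The purpose of this work is to find such orders. For $k\ge1$ let $\mathcal M_k$ be the class of tests based on
\begin{equation}\label{mix}
\sum_{i=1}^k a_i\,\frac{Z_n(u_i)-1}{u_i},\qquad a_i\ge0,\quad\sum_i a_i=1,\quad u_i\in[0,K],
\end{equation}
where the quotient means $\Delta_n$ if $u_i=0$. Under a smoothness condition and a Cram\'er type condition we prove the following.
\begin{itemize}
\item $R_n(\mathcal M_k)=O(\eps_n^{2k+2})$ (Theorem \ref{upper}). In particular, the Neyman--Pearson tests form a class that is complete up to $O(\eps_n^4)$.
\item If the curvature is nonzero, the order $\eps_n^4$ cannot be improved by thresholding stochastic integrals with arbitrary integrands (Theorem \ref{integral}).
\item If the torsion is nonzero too, $R_n(\mathcal M_k)$ has exact order $\eps_n^{2k+2}$ (Theorem \ref{lower}). Moreover, the least cardinality of any class with loss at most $\eps_n^{2k+2}$ has exact order $\eps_n^{-2k^2}$ (Theorem \ref{count}).
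\end{itemize}
Our conditions are more demanding than those of \cite{Fa}, but all of them hold in its amplitude and frequency models when the signal is smooth. In these models a loss of $n^{-k-1}$ requires, and is achieved by, a number of tests of order $n^{k^2}$.

No Edgeworth expansion is computed. Following Bickel, Chibisov and van Zwet \cite{BCZ}, we estimate differences of powers directly on the set where two tests disagree.

\section{Preliminaries}

We mostly omit the index $n$. Probabilities and expectations are taken under $\mathcal H_0$. Put
$$
\Lambda({\rm d}x)=S(\vartheta_0,x)\dd x,\qquad\pi=X-\Lambda,\qquad\ell_u(x)=\ln\frac{S(\vartheta_u,x)}{S(\vartheta_0,x)} .
$$
Then (see \cite{Ku})
\begin{equation}\label{lr}
\ln Z(u)=\int\ell_u\dd\pi-\int(e^{\ell_u}-1-\ell_u)\dd\Lambda .
\end{equation}
The following two conditions are assumed throughout.
\begin{itemize}
\item[$\mathcal E_1$.] {\sl The intensity is positive and infinitely differentiable in $\vartheta$. There are a sequence $\eps=\eps_n\to0$ and constants $C_j$ such that $\Lambda(\mathbb A_n)\le C_0\eps^{-2}$ and}
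$$
|\partial_u^j\ell_u(x)|\le C_j\eps^j,\qquad j\ge1,\quad u\in[0,K],\quad x\in\mathbb A_n .
$$
\end{itemize}
Let $g_j=\eps^{-j}\partial_u^j\ell_u|_{u=0}$, and let $\mathbb L_M$ be the linear span of $g_1,\dots,g_M$, with the Euclidean norm $\|f\|^2=\eps^2\int f^2\dd\Lambda$. Note that $\|g_1\|=1$.
\begin{itemize}
\item[$\mathcal E_2$.] {\sl For every $M$ there is $C_M'$ such that $\sup|f|\le C_M'\|f\|$ on $\mathbb L_M$ for large $n$, and for all $t_0,A>0$}
$$
\frac1{\ln\eps^{-1}}\inf\Big\{\int\sin^2f\dd\Lambda:\ f\in\mathbb L_M,\ t_0\le\|f\|\le\eps^{-A}\Big\}\longrightarrow\infty .
$$
\end{itemize}
The latter is a multivariate form of condition $\mathcal B_2$ of \cite{Fa}.

Fix $k\ge1$ and put $N=2k+3$, $M=4N+1$. The positive constants $c,C$ may depend on $k,\alpha,K$, on the model and on the order of a derivative. They do not depend on $n$, on $u$, or on the tests and priors considered. All estimates are asserted for large $n$.

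\medskip
{\bf Reduction to finite dimension.} Choose an orthonormal basis $e=(e_1,\dots,e_d)$ of $\mathbb L_M$ with $e_1=g_1$. Let $\xi$ be a standard Gaussian vector in $\mathbb R^d$, independent of the observations. It is used only in the proofs.

\begin{lemma}\label{llt}
Let $s\in\{\frac12,1\}$ and let $\pi_s$ be a centered Poisson process with mean measure $s\Lambda$, independent of $\xi$. The vector $W=\eps\int e\dd\pi_s+\sqrt s\,\eps^M\xi$ has a density bounded by $Ce^{-|v|}$. The difference between this density and the centered Gaussian density with covariance $sI$ tends to zero uniformly. Moreover, $\bE e^{t|W|}=O(1)$ for every fixed $t$.
\end{lemma}
\noindent The proof is in the Appendix.

Take $s=1$, $\pi_1=\pi$, and let $z_n$ be the upper $\alpha$-quantile of $W_1$, so that $z_n\to z_\alpha$. Put $V=W-(z_n,0,\dots,0)$. We write points of $\mathbb R^d$ as $v=(y,w)$ with $y\in\mathbb R$; if $d=1$, the variable $w$ is absent. The density $p$ of $V$ satisfies
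\begin{equation}\label{dens}
p(y,w)\le Ce^{-|w|},\qquad p\ge c\ \text{ on any fixed bounded set},\qquad\bP(V_1>0)=\alpha .
\end{equation}
Let $q_j\in\mathbb R^d$ be the coordinate vector of $g_j$, and let $q_j^\perp$ consist of its last $d-1$ entries. These vectors are bounded, and $J_n=\eps^2|q_2^\perp|^2$. Define
\begin{equation}\label{curve}
\gamma(u)=\sum_{j=1}^M\frac{\eps^{j-1}u^j}{j!}\,q_j,\qquad\text{so that}\quad\frac{\gamma(u)}u=\Big(1+O(\eps),\ \frac{\eps u}2\,q_2^\perp+O(\eps^2)\Big).
\end{equation}
Let $\rho(u)=\exp\{z_n\gamma_1(u)+\bE\ln Z(u)\}$. By \eqref{lr} and $\mathcal E_1$, $\rho(u)\to e^{uz_\alpha-u^2/2}$ uniformly on $[0,K]$. We shall use the functions
$$
\tilde G(u)=\frac{Z(u)/\rho(u)-1}u,\qquad G(u,v)=\frac{e^{\gamma(u)\cdot v}-1}u,\qquad h_\phi(u)=\bE\,\phi\,\tilde G(u),
$$
extended to $u=0$ by continuity. For $\phi,\psi\in\Ka$,
\begin{equation}\label{power}
\beta_n(u,\phi)-\beta_n(u,\psi)=u\rho(u)\big(h_\phi(u)-h_\psi(u)\big).
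\end{equation}

By Taylor's formula, $r_u=\ell_u-\eps\,\gamma(u)\cdot e$ and each of its derivatives in $u$ are $O(\eps^{M+1})$, uniformly in $x$. By \eqref{lr},
$$
\ln\big(Z(u)/\rho(u)\big)-\gamma(u)\cdot V=\int r_u\dd\pi-\eps^M\gamma(u)\cdot\xi .
$$
Put $U=1+|V|+|\xi|+\eps^2X(\mathbb A_n)$; every exponential moment of $U$ is $O(1)$. The right side above and its derivatives are bounded by $C\eps^{M-1}U$, and $\gamma(u)\cdot V$ and its derivatives by $CU$. For a smooth function $Y$ with $Y(0)=1$,
\begin{equation}\label{quot}
\partial_u^j\,\frac{Y(u)-1}u=\int_0^1t^j\,Y^{(j+1)}(tu)\dd t .
\end{equation}
Hence, for every fixed $j\ge0$,
\begin{equation}\label{approx}
\bE\sup_u\big|\tilde G^{(j)}(u)-\partial_u^jG(u,V)\big|\le C\eps^{4N},\qquad\bE\sup_u\big|\partial_u^jG(u,V)\big|^2\le C .
\end{equation}
In particular, every $h_\phi$ is smooth.

\medskip
{\bf Bayes tests.} A {\sl prior} is a probability measure $\nu$ on $[0,K]$. Its moments are denoted by $m_j(\nu)$. A test is {\sl $\nu$-Bayes} if it maximizes $\int h_\psi\dd\nu$ over $\Ka$. By the Neyman--Pearson lemma, the test $\phi_\nu$ based on $\int\tilde G\dd\nu$ is $\nu$-Bayes. Since $\rho(u)\tilde G(u)$ differs from $(Z(u)-1)/u$ by a nonrandom term, $\mathcal M_k$ consists of the tests $\phi_\nu$ with $\nu$ supported by at most $k$ points.

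The next lemma is the classical complete class argument of Wald.

\begin{lemma}\label{minimax}
For every $f\in C[0,K]$ there are a prior $\nu$ and a $\nu$-Bayes test $\psi$ such that $\psi$ maximizes $\min_u(h_\psi-f)$ over $\Ka$, and $\nu$ is supported by the minimum points of $h_\psi-f$. In particular, for every $\phi\in\Ka$ there is a Bayes test $\psi$ with $h_\psi\ge h_\phi$.
\end{lemma}
\noindent{\bf Proof.} The set $\Ka\subset L^\infty(\bP)$ and the set of priors are convex and weak$^*$ compact. The function $\int(h_\psi-f)\dd\nu$ is affine and continuous in each argument. By the minimax theorem \cite{Si}, such a function has a saddle point $(\psi,\nu)$. This is the first assertion. For the second, take $f=h_\phi$. \qed

\medskip
The finite-dimensional counterpart of $\int\tilde G\dd\nu$ is $T_\nu(v)=\int G(u,v)\,\nu({\rm d}u)$.

\begin{lemma}\label{graph}
There is a number $c_\nu$ with $\bP(T_\nu(V)>c_\nu)=\alpha$. The set $\{T_\nu>c_\nu\}$ has the form $\{y>b_\nu(w)\}$, where $b_\nu$ is smooth and $|b_\nu(w)|\le C\eps(1+|w|)$. For bounded $w$,
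\begin{equation}\label{slope}
\nabla b_\nu(w)=-\frac\eps2\,m_1(\nu)\,q_2^\perp+O(\eps^2).
\end{equation}
\end{lemma}
\noindent{\bf Proof.} We have $\nabla T_\nu=\int u^{-1}\gamma(u)e^{\gamma(u)\cdot v}\dd\nu$. By \eqref{curve}, $\partial_yT_\nu>0$ and $|\nabla_wT_\nu|\le L\eps\,\partial_yT_\nu$ for a constant $L$. The range of $T_\nu(\cdot,w)$ is the interval $(-\int u^{-1}\dd\nu,\infty)$, whatever $w$ is. Every nonempty level set is therefore the graph of a smooth $L\eps$-Lipschitz function on $\mathbb R^{d-1}$. So $T_\nu(V)$ has no atoms and $c_\nu$ exists.

If $b_\nu(0)\ge A\eps$ for a constant $A>L$, then \eqref{dens} gives
\begin{align*}
\alpha&\le\alpha+\int_{-L\eps|w|<y\le0}p\dd v-\int_{0<y\le(A-L)\eps,\ |w|\le1}p\dd v\\
&\le\alpha+C\eps-c(A-L)\eps .
\end{align*}
This is impossible for large $A$. The case $b_\nu(0)\le-A\eps$ is symmetric, and the bound on $b_\nu$ follows. For bounded $w$ we now have $e^{\gamma(u)\cdot v}=1+O(\eps)$ on the graph. Thus \eqref{slope} follows from $\nabla b_\nu=-\nabla_wT_\nu/\partial_yT_\nu$ and \eqref{curve}. \qed

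\medskip
All the graphs lie in one set $\Sigma=\{|y|\le C\eps(1+|w|)\}$, on which $|\gamma(u)\cdot v|\le C\eps(1+|w|)$. Hence, on $\Sigma$ and within distance $1$ of it in the direction $y$,
\begin{equation}\label{dy}
c\,e^{-|w|/10}\le\partial_yT_\nu\le C\,e^{|w|/10} .
\end{equation}
Also, $\partial_yT_\nu=1+O(\eps)$ when $y=O(\eps)$ and $w$ is bounded. Put
$$
\chi_\nu(v)=\mathbf 1\{y>b_\nu(w)\},\qquad H_\nu(u)=\bE\,\chi_\nu(V)\,G(u,V).
$$

\begin{lemma}\label{transfer}
For every $\psi\in\Ka$,
\begin{equation}\label{gap}
\int(H_\nu-h_\psi)\dd\nu=\bE\,|\chi_\nu(V)-\psi|\,|T_\nu(V)-c_\nu|+O(\eps^{4N}).
\end{equation}
If $\psi$ is $\nu$-Bayes, then $\sup_u|h_\psi^{(j)}-H_\nu^{(j)}|\le C\eps^N$ for every fixed $j\ge0$.
\end{lemma}
\noindent{\bf Proof.} The variable $\chi_\nu(V)-\psi$ has mean zero, and its product with $T_\nu(V)-c_\nu$ is nonnegative. So \eqref{approx} gives \eqref{gap}.

The test $\psi'=\bE(\chi_\nu(V)\mid X)$ belongs to $\Ka$, and $h_{\psi'}=H_\nu+O(\eps^{4N})$. If $\psi$ is $\nu$-Bayes, comparison with $\psi'$ shows that the expectation in \eqref{gap} is at most $C\eps^{4N}$. By \eqref{dy},
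$$
|T_\nu(v)-c_\nu|\ge c\,e^{-|w|/10}\min\{1,|y-b_\nu(w)|\}.
$$
With \eqref{dens} and Markov's inequality for $e^{|V|/10}$, this gives $\bP(|T_\nu(V)-c_\nu|\le t)\le Ct$ for all $t>0$. Taking $t=\eps^{2N}$, we get
$$
\bE|\chi_\nu(V)-\psi|\le Ct+C\eps^{4N}/t\le C\eps^{2N}.
$$
It remains to apply \eqref{approx} and the Cauchy--Schwarz inequality. \qed

\section{Higher Order Efficiency}

The cost of using the prior $\nu'$ in place of $\nu$ is
$$
\Gamma(\nu,\nu')=\int(H_\nu-H_{\nu'})\dd\nu=\int|\chi_\nu-\chi_{\nu'}|\,|T_\nu-c_\nu|\,p\dd v\ \ge0 .
$$
It is governed by the scales
$$
\sigma_j=\eps^{\lfloor j/2\rfloor+1},\qquad\text{that is,}\qquad\sigma_1=\eps,\quad\sigma_2=\sigma_3=\eps^2,\quad\sigma_4=\sigma_5=\eps^3,\ \dots
$$
Let $|\nu-\nu'|$ denote the total variation norm, and put
$$
d_r(\nu,\nu')=\sum_{j=1}^r\sigma_j\,|m_j(\nu)-m_j(\nu')| .
$$

\begin{lemma}\label{key}
For all fixed $j,r\ge1$,
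\begin{align}
\sup_u\big|H_\nu^{(j)}-H_{\nu'}^{(j)}\big|&\le C\sigma_j\sqrt{\Gamma(\nu,\nu')},\label{k1}\\
\sqrt{\Gamma(\nu,\nu')}&\le C\big(d_r(\nu,\nu')+\sigma_{r+1}|\nu-\nu'|\big).\label{k2}
\end{align}
\end{lemma}
\noindent{\bf Proof.} On $\Sigma$ we have $|\gamma^{(i)}(u)\cdot v|\le C\eps^{\lceil i/2\rceil}(1+|w|)$ for $i\ge1$. For $i=1$ this follows from the definition of $\Sigma$, and for $i\ge2$ from $i-1\ge\lceil i/2\rceil$. The derivative of order $j+1$ of $e^{\gamma(u)\cdot v}$ is this exponential times a sum of products of such factors, with the orders $i$ adding up to $j+1$. By \eqref{quot},
\begin{equation}\label{dG}
|\partial_u^jG(u,v)|\le C\sigma_j\,e^{|w|/5},\qquad v\in\Sigma .
\end{equation}
Let $\mu(w)\ge0$ be the integral of $p(\cdot,w)$ over the interval between $b_\nu(w)$ and $b_{\nu'}(w)$. Since $p\le Ce^{-|w|}$, the integral of $|y-b_\nu(w)|\,p$ over this interval is at least $c\,\mu(w)^2e^{|w|}$. This step is the margin argument used in classification \cite{MT}. By \eqref{dy},
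$$
\Gamma(\nu,\nu')\ge c\int\mu(w)^2e^{9|w|/10}\dd w .
$$
By \eqref{dG}, the left side of \eqref{k1} is at most $C\sigma_j\int\mu(w)e^{|w|/5}\dd w$. The Cauchy--Schwarz inequality now gives \eqref{k1}.

Next,
$$
\Gamma(\nu,\nu')\le\Gamma(\nu,\nu')+\Gamma(\nu',\nu)=\int(H_\nu-H_{\nu'})\dd(\nu-\nu').
$$
Expand $H_\nu-H_{\nu'}$ at $u=0$ up to degree $r$. The constant term integrates to zero. By \eqref{k1}, the other terms and the remainder contribute at most $C\sqrt{\Gamma(\nu,\nu')}\,(d_r+\sigma_{r+1}|\nu-\nu'|)$. This proves \eqref{k2}. \qed

\begin{theorem}\label{upper}
Under $\mathcal E_1$ and $\mathcal E_2$, for every $k\ge1$,
$$
R_n(\mathcal M_k)\le C\eps_n^{2k+2}.
$$
\end{theorem}
\noindent{\bf Proof.} By Lemma \ref{minimax} and \eqref{power}, it suffices to match a $\nu$-Bayes test $\phi$, for an arbitrary prior $\nu$. We lower the target $h_\phi$ slightly, in a way that forces the least favourable prior to have at most $k$ atoms.

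Put $\eta=A\eps^{2k+2}$, where $A\ge1$ is a constant to be chosen. Apply Lemma \ref{minimax} to $f(u)=h_\phi(u)-\eta u^{2k}$. We obtain a prior $\nu'$ and a $\nu'$-Bayes test $\psi$ such that $\nu'$ is supported by the minimum points of
$$
F(u)=h_\psi(u)-h_\phi(u)+\eta u^{2k}.
$$
Moreover, $\min F\ge\min(h_\phi-f)=0$, so that
\begin{equation}\label{dom}
h_\phi-h_\psi\le K^{2k}\eta\qquad\text{on }[0,K].
\end{equation}
Integrating with respect to $\nu$ and using Lemma \ref{transfer}, we get $\Gamma(\nu,\nu')\le C\eta$. Since $\sigma_{2k}=\eps^{k+1}$, inequality \eqref{k1} and Lemma \ref{transfer} give
$$
\sup_u\big|h_\psi^{(2k)}-h_\phi^{(2k)}\big|\le C\eps^{k+1}\sqrt\eta+C\eps^N\le C\sqrt A\,\eps^{2k+2},
$$
with $C$ independent of $A$. For large $A$ this is less than $(2k)!\,\eta$. Then $F^{(2k)}>0$ on $[0,K]$.

Suppose that $F$ has $k+1$ minimum points $u_0<\dots<u_k$. The points $u_1,\dots,u_{k-1}$ are interior, so they are at least double zeros of $F-\min F$. Take $u\in(u_0,u_1)$. The remainder formula for Hermite interpolation gives, for some $\tilde u\in[0,K]$,
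$$
F(u)-\min F=\frac{F^{(2k)}(\tilde u)}{(2k)!}\,(u-u_0)(u-u_k)\prod_{i=1}^{k-1}(u-u_i)^2<0,
$$
a contradiction. Hence $\nu'$ is supported by at most $k$ points, and $\phi_{\nu'}\in\mathcal M_k$. Both $\psi$ and $\phi_{\nu'}$ are $\nu'$-Bayes, so $|h_\psi-h_{\phi_{\nu'}}|\le C\eps^N$ by Lemma \ref{transfer}. The theorem follows from \eqref{dom} and \eqref{power}. \qed

\section{Power Loss}

For the lower bounds the model must be curved. We use two conditions.
\begin{itemize}
\item[$\mathcal E_3$.] (Nonzero curvature.) $\liminf\eps_n^{-2}J_n>0$.
\item[$\mathcal E_4$.] (Nonzero curvature and torsion.) {\sl The Gram determinant of $g_1,g_2,g_3$ is bounded away from zero for large $n$.}
\end{itemize}
Clearly $\mathcal E_4$ implies $\mathcal E_3$.

We begin with a single test. The following is the Poisson analogue of the results in \cite{Pf,PW,KA}. The case $s=0$ recovers \eqref{fazli}.

\begin{proposition}\label{one}
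Under $\mathcal E_1$ and $\mathcal E_2$, uniformly in $u,s\in[0,K]$,
$$
\beta_n(u,\tilde\phi_{n,u})-\beta_n(u,\tilde\phi_{n,s})=\frac{u(u-s)^2\,\mathfrak n(u-z_\alpha)}8\,J_n+o(\eps_n^2).
$$
Moreover,
$$
\inf_{\psi\in\Ka}R_n(\{\psi\})=\frac{J_n}8\min_{0\le s\le K}\max_{0\le u\le K}u(u-s)^2\,\mathfrak n(u-z_\alpha)+o(\eps_n^2).
$$
\end{proposition}
\noindent{\bf Proof.} On bounded parts of $\Sigma$, the density $p$ differs by $o(1)$ from $\mathfrak n(z_\alpha)$ times the standard Gaussian density of $w$. The contribution of large $w$ to the integrals below is controlled by \eqref{dens}, \eqref{dy} and the bound on $b_\nu$.

The size condition reads $\int\!\int_0^{b_\nu(w)}p\dd y\dd w=0$. Together with \eqref{slope}, it gives $b_\nu(0)=o(\eps)$ uniformly in $\nu$. The integral over $y$ in $\Gamma(\nu,\nu')$ is $\frac12(b_\nu-b_{\nu'})^2(p(0,w)+o(1))$ for bounded $w$. Using \eqref{slope} again, we get
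$$
\Gamma(\nu,\nu')=\frac{\mathfrak n(z_\alpha)}8\big(m_1(\nu)-m_1(\nu')\big)^2J_n+o(\eps^2).
$$
Let $\nu$ be the point mass at $u$. Then \eqref{power} and Lemma \ref{transfer} show that the first formula holds for every $\nu'$-Bayes test in place of $\tilde\phi_{n,s}$, with $s=m_1(\nu')$. The second formula follows by Lemma \ref{minimax}. \qed

\medskip
{\bf Tests based on a stochastic integral.} Both tests compared in \cite{Fa} threshold a stochastic integral. Let $\mathcal I$ be the class of all tests in $\Ka$ of the form $\Psi(\int f\dd X)$, where $f$ is any real measurable function and $\Psi:\mathbb R\to[0,1]$ is nondecreasing. From now on $\nu_*$ denotes the uniform distribution on $[K/2,K]$.

\begin{theorem}\label{integral}
Under $\mathcal E_1$--$\mathcal E_3$,
$$
c\,\eps_n^4\le R_n(\mathcal I)\le R_n(\mathcal M_1)\le C\eps_n^4 .
$$
\end{theorem}
\noindent{\bf Proof.} Since $\mathcal M_1\subset\mathcal I$, only the first inequality needs proof. Take $k=1$, and write $T,b,\chi,c_*,m_1$ for the objects attached to $\nu_*$. Put
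$$
v_0=(b(0),0),\qquad Lw=(\nabla b(0)\cdot w,\,w),\qquad w_0=q_2^\perp/|q_2^\perp|,
$$
and let $\tau=\frac18J_n\int u(u-m_1)^2\dd\nu_*$. By $\mathcal E_3$, $\tau$ has exact order $\eps^2$.

For $|w|\le2$, formulas \eqref{curve} and \eqref{slope} give
$$
\gamma(u)\cdot Lw=\frac\eps2\,u(u-m_1)\,q_2^\perp\cdot w+O(\eps^2).
$$
Since $\nabla T(v_0)\cdot Lw=0$,
$$
T(v_0+Lw)-c_*=\int e^{\gamma\cdot v_0}\,\frac{e^{\gamma\cdot Lw}-1-\gamma\cdot Lw}u\dd\nu_*=\tau\,(w_0\cdot w)^2+O(\eps^3).
$$
Decreasing $y$ by $t\in[0,\tau]$ decreases this by $t+O(\eps^3)$. Let $a=Lw_0$ and
$$
B=\big\{v_0+Lw-(t,0):\ |w|\le\tfrac1{10},\ \tfrac\tau4\le t\le\tfrac\tau2\big\}.
$$
Then $B$ has volume at least $c\tau$, and
\begin{equation}\label{pattern}
T(v)-c_*\le-\tau/5,\qquad T(v\pm a)-c_*\ge\tau/5,\qquad v\in B .
\end{equation}
We show that no $\psi=\Psi(\int f\dd X)$ can follow this pattern. The four-point obstruction we use is familiar from the theory of threshold functions \cite{El}.

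Write $X=X'+X''$ as a sum of independent Poisson processes with mean measure $\Lambda/2$, and split $\xi$ likewise. Then $V=V'+V''$ and $\int f\dd X=I'+I''$, where the pairs $(V',I')$ and $(V'',I'')$ are independent. By Lemma \ref{llt}, the density of $(V',V'')$ is bounded below on bounded sets. Let $\bar\psi(v',v'')$ be the mean of $\Psi(I'+I'')$ under the product of the conditional laws given $V'=v'$ and $V''=v''$.

For any numbers $x_1',x_2',x_1'',x_2''$, the smaller of $x_1'+x_1''$ and $x_2'+x_2''$ is at most the larger of $x_1'+x_2''$ and $x_2'+x_1''$. As $\Psi$ is nondecreasing,
$$
[1-\Psi(x_1'+x_1'')]+[1-\Psi(x_2'+x_2'')]+\Psi(x_1'+x_2'')+\Psi(x_2'+x_1'')\ge1 .
$$
Draw these numbers independently from the conditional laws at $v'$, $v'+a$, $v''-a$ and $v''$, respectively. This gives
$$
[1-\bar\psi(v',v''-a)]+[1-\bar\psi(v'+a,v'')]+\bar\psi(v',v'')+\bar\psi(v'+a,v''-a)\ge1 .
$$
Suppose that $v'+v''\in B$. By \eqref{pattern}, the values at these four points of
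$$
D(v',v'')=|\chi(v'+v'')-\bar\psi(v',v'')|\;|T(v'+v'')-c_*|
$$
add up to at least $\tau/5$. Integrate over the set $\{|v'|\le1,\ v'+v''\in B\}$, whose volume is at least $c\tau$. All four points stay in a fixed bounded set, so
$$
\bE\,|\chi(V)-\psi|\,|T(V)-c_*|=\bE D(V',V'')\ge c\tau^2 .
$$
By Lemma \ref{transfer}, $\int(h_{\phi_{\nu_*}}-h_\psi)\dd\nu_*\ge c\eps^4$. By \eqref{power}, the power of $\phi_{\nu_*}$ exceeds that of $\psi$ by at least $c\eps^4$ at some $u\in[K/2,K]$. \qed

\medskip
{\bf Lower bounds of every order.} In the presence of torsion, \eqref{k2} can be reversed.

\begin{lemma}\label{reverse}
Under $\mathcal E_1$, $\mathcal E_2$ and $\mathcal E_4$, for every fixed $r\ge1$,
$$
d_r(\nu,\nu')\le C\big(\sqrt{\Gamma(\nu,\nu')}+\sigma_{r+1}|\nu-\nu'|\big).
$$
\end{lemma}
\noindent{\bf Proof.} For $|w|\le1$ let $v=(b_\nu(w),w)$. By \eqref{dens} and \eqref{dy},
\begin{equation}\label{L2}
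\Gamma(\nu,\nu')\ge c\int_{|w|\le1}(b_\nu-b_{\nu'})^2\dd w\ge c\int_{|w|\le1}\big(T_{\nu'}(v)-c_{\nu'}\big)^2\dd w .
\end{equation}
Since $T_\nu(v)=c_\nu$, Taylor's formula in $u$ and \eqref{dG} give
\begin{equation}\label{exp}
\begin{split}
T_{\nu'}(v)-c_{\nu'}=c_\nu-c_{\nu'}&+\sum_{j=1}^r\sigma_j\big(m_j(\nu')-m_j(\nu)\big)Q_j(w)\\
&+O(\sigma_{r+1}|\nu-\nu'|),
\end{split}
\end{equation}
where $\sigma_jQ_j(w)$ is the coefficient of $u^{j+1}$ in $e^{\gamma(u)\cdot v}$. Write
$$
\gamma(u)\cdot v=\eps\omega_1u+\sum_{i=2}^M\eps^{i-1}\omega_iu^i,\qquad\omega_1=\frac{b_\nu(w)}\eps,\quad\omega_i=\frac{q_i\cdot v}{i!}\ \ (i\ge2).
$$
All the $\omega_i$ are bounded. Consider a product of terms of this sum in which the $i$th term occurs $n_i$ times. Twice its exponent of $\eps$ exceeds its degree in $u$ by $n_1+\sum_{i\ge3}(i-2)n_i$. The leading products are those with excess $0$ for even degree and excess $1$ for odd degree. Thus, for $l\ge1$,
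$$
Q_{2l-1}=\frac{\omega_2^l}{l!}+O(\eps),\qquad Q_{2l}=\frac{\omega_2^{l-1}\omega_3}{(l-1)!}+\frac{\omega_1\omega_2^l}{l!}+O(\eps).
$$
Put $s=q_2^\perp\cdot w/2$, $t=q_3^\perp\cdot w/6$ and $\kappa=b_\nu(0)/\eps$. Up to $O(\eps)$ we have $\omega_2=s$, $\omega_3=t$ and, by \eqref{slope}, $\omega_1=\kappa-m_1(\nu)s$. So the functions $1,Q_1,\dots,Q_r$ are within $O(\eps)$ of distinct members of the family
$$
1,\qquad\frac{s^l}{l!},\qquad\frac{s^{l-1}t}{(l-1)!}+\frac{(\kappa-m_1(\nu)s)\,s^l}{l!},\qquad l\ge1 .
$$
These polynomials in $(s,t)$ are linearly independent, as one sees by looking first at the terms containing $t$.

By $\mathcal E_4$, the pair $(q_2^\perp,q_3^\perp)$ stays in a compact set of linearly independent pairs. Also $\kappa$, $m_1(\nu)$ and $d$ are bounded. Hence the smallest eigenvalue of the Gram matrix of $1,Q_1,\dots,Q_r$ in $L^2(\{|w|\le1\})$ is at least $c$. The lemma follows from \eqref{L2} and \eqref{exp}. \qed

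\begin{theorem}\label{lower}
Under $\mathcal E_1$, $\mathcal E_2$ and $\mathcal E_4$, for every $k\ge1$,
$$
c\,\eps_n^{2k+2}\le R_n(\mathcal M_k)\le C\eps_n^{2k+2}.
$$
The lower bound remains true if any nonnegative multiple of $\Delta_n$ may be added to the statistic \eqref{mix}.
\end{theorem}
\noindent{\bf Proof.} The upper bound is Theorem \ref{upper}. Let $\nu$ be supported by $\{0,u_1,\dots,u_k\}$. The polynomial $P(u)=u\prod_{i=1}^k(u-u_i)^2$ has bounded coefficients, and $\int P\dd\nu=0$. By compactness in $(u_1,\dots,u_k)$, we have $\int P\dd\nu_*\ge c$. Hence $|m_j(\nu_*)-m_j(\nu)|\ge c$ for some $1\le j\le2k+1$, and so $d_{2k+1}(\nu_*,\nu)\ge c\eps^{k+1}$.

Since $\sigma_{2k+2}=\eps^{k+2}$, Lemma \ref{reverse} gives $\Gamma(\nu_*,\nu)\ge c\eps^{2k+2}$. By Lemma \ref{transfer} and \eqref{power}, the power of $\phi_{\nu_*}$ exceeds that of $\phi_\nu$ by at least $c\eps^{2k+2}$ at some $u\in[K/2,K]$. \qed

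\medskip
The last theorem puts no restriction on the form of the tests. Let $\mathcal N_n(\delta)$ be the least cardinality of a class $\mathcal C\subset\Ka$ with $R_n(\mathcal C)\le\delta$.

\begin{theorem}\label{count}
Assume $\mathcal E_1$, $\mathcal E_2$ and $\mathcal E_4$, and let $k\ge1$. Uniformly for $\eps_n^{2k+2}\le\delta\le\eps_n^{2k}$,
$$
c\,\frac{\eps_n^{2(k^2+k-1)}}{\delta^{2k-1}}\le\mathcal N_n(\delta)\le C\,\frac{\eps_n^{2(k^2+k-1)}}{\delta^{2k-1}} .
$$
In particular, $\mathcal N_n(\eps_n^{2k+2})$ has exact order $\eps_n^{-2k^2}$. The upper bound does not require $\mathcal E_4$.
\end{theorem}
\noindent{\bf Proof.} The fraction in the statement equals $\prod_{j=1}^{2k-1}(\sigma_j^2/\delta)$.

{\sl Upper bound.} Put $r=2k+1$ and $\eta=\delta/A$, where $A\ge1$ is a constant. For large $n$ we have $\sigma_{r+1}\le\sqrt\eta$ and $\eps^N\le\eta$. Divide the priors into groups according to the integer parts of $\sigma_jm_j(\nu)/\sqrt\eta$, $1\le j\le r$, and fix one prior $\nu_0$ in each group. For $\nu$ in the same group, \eqref{k2} gives $\Gamma(\nu_0,\nu)\le C\eta$. By \eqref{k1}, the function $D_\nu=H_{\nu_0}-H_\nu$ satisfies
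$$
0\le\int D_\nu\dd\nu_0\le C\eta,\qquad|D_\nu^{(j)}|\le C\sigma_j\sqrt\eta\ \ (1\le j\le r),\qquad|D_\nu^{(r+1)}|\le C\eta .
$$
Subdivide each group according to the integer parts of $D_\nu^{(j)}(0)/\eta$, $1\le j\le r$. If $\nu$ and $\nu'$ lie in one subgroup, then $D_\nu-D_{\nu'}$ has oscillation at most $C\eta$ by Taylor's formula, and its $\nu_0$-mean is $O(\eta)$. Hence $|H_\nu-H_{\nu'}|\le C\eta$.

Let $\mathcal C$ contain one test $\phi_\nu$ from each subgroup. By Lemmas \ref{minimax} and \ref{transfer}, $R_n(\mathcal C)\le C\eta$, with $C$ independent of $A$. Choose $A$ so that this is at most $\delta$. The number of subgroups is at most
$$
C\prod_{j=1}^{2k+1}\Big(1+\frac{\sigma_j}{\sqrt\eta}\Big)^2\le C\prod_{j=1}^{2k-1}\frac{\sigma_j^2}\delta,
$$
because $\sigma_{2k+1}^2=\sigma_{2k}^2\le\delta\le\sigma_{2k-1}^2$.

{\sl Lower bound.} Now put $r=2k-1$. Choose polynomials $P_1,\dots,P_r$ such that $\int u^iP_j\dd\nu_*=\mathbf 1\{i=j\}$ for $0\le i\le r$. For $a$ in a small fixed cube $\mathbb Q\subset\mathbb R^r$ centered at $0$, the measure
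$$
\nu_a=\Big(1+\sum_{j=1}^ra_jP_j\Big)\nu_*
$$
is a prior, $\nu_a\ge\nu_*/2$, and $m_j(\nu_a)=m_j(\nu_*)+a_j$. Let $\mathbf D={\rm diag}(\sigma_1,\dots,\sigma_r)$. We have $\sigma_{r+1}=\eps\sigma_r$ and $|\nu_a-\nu_{a'}|\le C|a-a'|$, so the last term in Lemma \ref{reverse} is absorbed by its left side. Thus
$$
\Gamma(\nu_a,\nu_{a'})\ge c\,|\mathbf D(a-a')|^2 .
$$
Define $\Phi(a)=\big(\int H_{\nu_a}P_j\dd\nu_*\big)_{j\le r}$. Then
$$
\big(\Phi(a)-\Phi(a')\big)\cdot(a-a')=\Gamma(\nu_a,\nu_{a'})+\Gamma(\nu_{a'},\nu_a)\ge c\,|\mathbf D(a-a')|^2 ,
$$
and therefore $|\mathbf D^{-1}(\Phi(a)-\Phi(a'))|\ge c\,|\mathbf D(a-a')|$. So $\mathbf D\mathbb Q$ is the image of $\mathbf D^{-1}\Phi(\mathbb Q)$ under a $C$-Lipschitz map. It follows that $\Phi(\mathbb Q)$ has outer Lebesgue measure at least $c\prod_{j\le r}\sigma_j^2$.

Let $\mathcal C$ be a finite class with $R_n(\mathcal C)\le\delta$, and let $a\in\mathbb Q$. Some $\psi\in\mathcal C$ matches $\phi_{\nu_a}$ up to $\delta$. By \eqref{power} and Lemma \ref{transfer}, $H_{\nu_a}-h_\psi\le C\delta$ on $[K/2,K]$. By \eqref{gap}, the $\nu_a$-mean of this function is at least $-C\delta$. These two facts give
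$$
\int|H_{\nu_a}-h_\psi|\dd\nu_*\le C\delta .
$$
Hence $\Phi(a)$ lies within $C\delta$ of the point $(\int h_\psi P_j\dd\nu_*)_{j\le r}$. Thus $\Phi(\mathbb Q)$ is covered by $|\mathcal C|$ balls of radius $C\delta$, and $|\mathcal C|\ge c\prod_{j\le r}(\sigma_j^2/\delta)$. \qed

\bigskip
In the following examples, which come from \cite{Fa}, $\mathbb A_n=[0,n]$ and $\eps_n=n^{-1/2}$. The signal $S(\cdot)$ is nonconstant, periodic and infinitely differentiable, $\lambda>0$, and the intensity is positive. The conditions are verified in the Appendix.

\medskip
{\bf Example 1. (Amplitude and frequency parameters.)} Let
$$
S(\vartheta,x)=\vartheta S(x)+\lambda\qquad\text{or}\qquad S(\vartheta,x)=S(\vartheta x)+\lambda,
$$
with $\vartheta_0>0$. The second model includes $e^{\sin(\vartheta x)}$. In both cases $\mathcal E_1$--$\mathcal E_4$ hold. The best single test has loss of order $n^{-1}$, the class $\mathcal I$ has loss of order $n^{-2}$, and $\mathcal M_k$ has loss of order $n^{-k-1}$. To reach the losses $n^{-2}$, $n^{-3}$ and $n^{-4}$, the number of tests needed has exact order $n$, $n^4$ and $n^9$, respectively.

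\medskip
{\bf Example 2. (Phase parameter.)} Let $S(\vartheta,x)=S(\vartheta+x)+\lambda$. Conditions $\mathcal E_1$--$\mathcal E_3$ always hold. Condition $\mathcal E_4$ holds unless $\ln(S+\lambda)$ is a constant plus one harmonic, as for the intensity $e^{\sin(\vartheta+x)}$. In this exceptional case we show in the Appendix that
\begin{equation}\label{planar}
\mathcal N_n(Cn^{-k-1})\le C\,n^{k(k+1)/2}.
\end{equation}
For $k\ge2$ this is of smaller order than $n^{k^2}$. So $\mathcal E_4$ cannot be replaced by $\mathcal E_3$ in Theorem \ref{count}.

\section{Appendix}

{\bf Proof of Lemma \ref{llt}.} For $\zeta\in\mathbb C^d$,
$$
\bE\exp(\zeta\cdot W)=\exp\Big\{s\int\big(\exp(\eps\zeta\cdot e)-1-\eps\zeta\cdot e\big)\dd\Lambda+\frac s2\,\eps^{2M}\zeta\cdot\zeta\Big\}.
$$
The $e_i$ are bounded by $\mathcal E_2$. For bounded $\zeta$ the exponent is therefore $s\,\zeta\cdot\zeta/2+O(\eps)$, which gives the exponential moments.

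Let $\zeta,t\in\mathbb R^d$ with $|\zeta|\le1$. Put $f=\eps\,t\cdot e/2$, so that $\|f\|=\eps|t|/2$. The same formula gives
$$
\big|\bE\exp((\zeta+it)\cdot W)\big|\le C\exp\Big\{-c\int\sin^2f\dd\Lambda-c\,\eps^{2M}|t|^2\Big\}.
$$
If $\|f\|\le1/C_M'$, then $|f|\le1$ and the right side is at most $Ce^{-c|t|^2}$. If $\|f\|>1/C_M'$ and $|t|\le\eps^{-M-1}$, it is smaller than any power of $\eps$, by $\mathcal E_2$. Its integral over $|t|>\eps^{-M-1}$ tends to zero because of the Gaussian factor.

Fourier inversion with $\zeta=0$ now gives the uniform convergence of the density. With general $\zeta$ it shows that the density times $\exp(\zeta\cdot v)$ is at most $C$. It remains to take $\zeta=v/|v|$. \qed

\medskip
{\bf The conditions in the examples.} The factor $\varphi_n$ is asymptotic to a constant times $n^{-1/2}$ for amplitude and phase, and times $n^{-3/2}$ for frequency. This gives $\mathcal E_1$. In all cases $g_j(x)=\kappa_n^jF_j(x/n,x)$, where $\kappa_n$ has a positive limit and $F_j(s,x)$ is smooth and periodic in $x$. With $Q=S/(\vartheta_0S+\lambda)$ and $L=\ln(S+\lambda)$, the function $F_j(s,x)$ is
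$$
(-1)^{j-1}(j-1)!\,Q(x)^j,\qquad L^{(j)}(\vartheta_0+x),\qquad s^jL^{(j)}(\vartheta_0x)
$$
for amplitude, phase and frequency, respectively.

Let $F$ belong to the span $\mathcal F$ of $F_1,\dots,F_M$. Put $f(x)=F(x/n,x)$, and let $t$ be the supremum of $|F|$ over $s\in[0,1]$ and all $x$. Then $\|f\|^2$ converges to the mean of $F^2S(\vartheta_0,x)$ over $s\in[0,1]$ and a period in $x$. As $\mathcal F$ is finite-dimensional, $ct\le\|f\|\le Ct$ for large $n$. This is the first part of $\mathcal E_2$.

If $\partial_xF\equiv0$, then $F=0$. Indeed, in the amplitude model $F$ is a polynomial without constant term in the nonconstant continuous function $Q$, and in the other models $F$ has mean zero over a period. By compactness of the unit sphere of $\mathcal F$, we get $|\partial_xF|\ge ct$ on some rectangle with sides at least $c$. Since $|\partial_sF|\le Ct$, it follows that $ct\le|f'|\le Ct$ on at least $cn$ disjoint intervals $I\subset[0,n]$ of length $c$. If $\|f\|\ge t_0$, then on each of them
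$$
\int_I\sin^2f\dd x\ge\frac1{Ct}\int_{f(I)}\sin^2y\dd y\ge c(t_0)>0 .
$$
Thus $\int\sin^2f\dd\Lambda\ge c(t_0)\,n$, and $\mathcal E_2$ holds.

Finally, $\mathcal E_3$ is equivalent to the linear independence of $F_1,F_2$, and $\mathcal E_4$ to that of $F_1,F_2,F_3$. For amplitude and frequency these functions involve different powers of $Q$ or of $s$, so they are independent. For phase, $L'$ and $L''$ are nonzero and orthogonal over a period. A real relation $a_1L'+a_2L''+a_3L'''=0$ means that $a_2=0$ and $a_1=a_3\omega^2$ for every nonzero frequency $\omega$ of $L$. A nontrivial one exists exactly when $L$ has a single harmonic.

\medskip
{\bf Proof of \eqref{planar}.} Here $d=2$, so $w$ is real. By \eqref{curve}, every partial derivative of positive order of $T_\nu$ in the variables $(y,\eps w)$ is bounded by $C\partial_yT_\nu$. Implicit differentiation gives $|b_\nu^{(j)}(w)|\le C\eps^j$ for all $w$ and each $j\ge1$.

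Put $\eta=\eps^{2k+2}$. Group the priors according to the integer parts of $b_\nu^{(j)}(0)/\sqrt\eta$, $1\le j\le k$, and fix $\nu_0$ in each group. For $\nu$ in the same group there is a constant $\kappa$ such that
$$
|b_\nu(w)-b_{\nu_0}(w)-\kappa|\le C\sqrt\eta\,(1+|w|)^{k+1}.
$$
Let $\mu(w)=\int_{b_{\nu_0}(w)}^{b_\nu(w)}p\dd y$, now taken with its sign. Both rejection regions have probability $\alpha$, so $\int\mu\dd w=0$. Together with \eqref{dens}, this forces $|\kappa|\le C\sqrt\eta$. Since $|\partial_yG|\le Ce^{|w|/10}$ on $\Sigma$,
$$
H_{\nu_0}(u)-H_\nu(u)=\int\mu(w)\,G\big(u,(b_{\nu_0}(w),w)\big)\dd w+O(\eta).
$$
For $j\ge1$, the $j$th derivative in $w$ of the second factor is $O(\eps^je^{|w|/10})$. Expanding this factor at $w=0$, we obtain
$$
H_{\nu_0}(u)-H_\nu(u)=\sum_{j=1}^kA_j(u)\,\eps^j\!\int w^j\mu(w)\dd w+O(\eta),
$$
where the functions $A_j$ are bounded and do not depend on $\nu$.

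The numbers $\eps^j\int w^j\mu\dd w$ are $O(\eps^j\sqrt\eta)$. Subdivide each group according to the integer parts of these numbers divided by $\eta$. Within a subgroup the functions $H_\nu$ differ by $O(\eta)$. The total number of subgroups is at most
$$
C\prod_{j=1}^k\frac{\eps^{2j}}\eta=C\eps^{-k(k+1)}.
$$
By Lemmas \ref{minimax} and \ref{transfer}, one test $\phi_\nu$ from each subgroup gives a class with loss $O(\eta)$. \qed

\end{document}
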